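\documentclass[a4paper,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RBT}{R^{\mathrm{BT}}}
\newcommand{\RAH}{R^{\mathrm{AH}}}

\title{Single-shot lossy compression with two encoders:\\ a superpolynomial gap to block coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one encoder, describing a single sample costs only logarithmically more than the per-sample rate of the best block code. We show that this fails when two encoders observe correlated sources and the distortion measure depends on both. For every $s$, we construct a finite pair of sources and a Boolean function of the pair that a linear block code conveys without error at $O(s^2)$ bits per sample, while every single-shot code with error probability $\epsilon$ spends at least $(1-2\epsilon)2^s-1$ bits. It follows that, at a fixed distortion level, the Berger--Tung sum rate is not bounded by any polynomial in the optimal sum rate, and neither is its Ahlswede--Han refinement. Conversely, for every finite pair of sources, the single-shot cost is at most exponential in the block rate, provided that the excess distortion probability may grow by a fixed amount.
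\end{abstract}

\section{Introduction}

A \emph{distributed quantizer} for a pair $X=(X_1,X_2)$ consists of two encoders and a decoder. Encoder $p\in\{1,2\}$ observes only $X_p$ and sends a message $M_p$. From the two messages, the decoder produces a reproduction $Y\in\mathcal Y$. Fidelity is judged by a given distortion measure $\mathsf d\colon\mathcal X_1\times\mathcal X_2\times\mathcal Y\to\mathbb R_+$: the event $\mathsf d(X,Y)>d$ may have probability at most $\epsilon$. The cost is the sum of the entropies of the two messages.

When one encoder sees all of $X$, three quantities nearly coincide: the cost of quantizing one sample, the minimal mutual information $R$ under the fidelity constraint, and the per-sample cost of quantizing long i.i.d.\ blocks. The last two are equal by Shannon's theorem. Posner and Rodemich \cite{posner} showed, for metric $\mathsf d$ and $\epsilon=0$, that the first is at most $R+\log(R+1)+O(1)$, and concluded that little is saved by storing samples before compressing them. Kostina \cite{kostina} gives such bounds with explicit constants for arbitrary distortion measures and for $\epsilon\ge0$. For expected distortion, see \cite{li,flamich}.

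In this paper we ask whether the conclusion survives the addition of a second encoder. If it did, a single-letter mutual information would approximate the optimal sum rate of two-encoder lossy compression, for which no general formula is known. We find that mutual information remains a proxy for the single-shot cost, but that neither is a proxy for the block rate. For finite alphabets, we show the following.
\begin{itemize}
\item The single-shot cost lies between the Berger--Tung sum rate \cite{berger,tung} and twice that rate, up to a logarithmic term (Theorem~\ref{thm:bt}). This is a short consequence of \cite{li}.
\item For all large $R$, there is a source whose block rate at $\epsilon=0$ is at most $R$ and whose single-shot cost at any fixed $\epsilon<1/2$ is $2^{\Omega(\sqrt R)}$ (Theorem~\ref{thm:gap}). This is the main result.
\item If the block rate at $\epsilon$ is $R$, then the single-shot cost at $\epsilon+\gamma$ is $2^{O((R+1)/\gamma)}$ (Theorem~\ref{thm:upper}).
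\end{itemize}
We do not close the gap between the exponents $\sqrt R$ and $R$. The main result needs a distortion measure that couples the sources. If each source has its own reproduction and its own constraint, two point-to-point quantizers cost at most twice the block rate, plus logarithmic terms.

The Berger--Tung bound has been known to be loose since K\"orner and Marton \cite{km}, whose linear codes were combined with quantization by Ahlswede and Han \cite{ah}. Further improvements appear in \cite{kp,wka,sp}. The schemes of \cite{km,ah} have single-shot versions that lose only a constant factor at constant error probability (Theorem~\ref{thm:ah}), so on our sources they are superpolynomially loose as well. Large gains from block coding are known in zero-error coding with side information \cite{ao}, but they rely on the single-shot code making no errors. We know of no earlier two-encoder example with an unbounded ratio at a fixed positive error probability and at rates bounded away from zero.

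In communication complexity, our question is the direct sum problem for simultaneous messages. The direct sum theorems for that model \cite{cswy,jrs,jsr} assume either independent inputs or correctness on worst-case inputs. Theorem~\ref{thm:gap} shows that they do not extend to correlated input distributions. An exponential failure of the direct sum property is known for two parties that interact over many rounds \cite{gkr}. Our encoders do not interact.

The proof of Theorem~\ref{thm:gap} uses the recursion of Impagliazzo, Nisan and Wigderson \cite{inw}, in the form of derandomized squaring \cite{rv}. Against two simultaneous $r$-bit messages, each step of the recursion needs a graph of degree only polynomial in $r$. This follows from a counting argument akin to those behind entropy inequalities for random regular graphs \cite{bs}. The block code uses the familiar fact that a multiset is cheaper to describe than a sequence \cite{vg}. Theorem~\ref{thm:upper} is an analog, without interaction, of the exponential protocol compression in \cite{braverman,kllrx}. Its proof uses the embedding of \cite{br} and the inner product estimation of \cite{knr}.

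Section~\ref{sec:single} treats single-shot codes, Section~\ref{sec:block} the gain of block coding, and Section~\ref{sec:upper} the limit on that gain.

Calligraphic letters denote sets, and $[n]=\{1,\dots,n\}$. All alphabets are finite. Logarithms are binary, and information is measured in bits.

\section{Single-shot codes}
\label{sec:single}

We let the three terminals share a finite-valued random variable $Q$, independent of the source. This only strengthens our lower bound, and our block code does not use $Q$. The single-shot cost is
\begin{equation}
H_X(d,\epsilon)\triangleq\inf\ \{H(M_1|Q)+H(M_2|Q)\},
\label{eq:H}
\end{equation}
where the infimum is over $Q$, $M_p=\mathsf f_p(X_p,Q)$ and $Y=\mathsf g(M_1,M_2,Q)$ such that
\begin{equation}
\Prob{\mathsf d(X,Y)>d}\le\epsilon.
\label{eq:fid}
\end{equation}
Replacing the encoders by kernels, and entropy by mutual information, gives the Berger--Tung sum rate
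\begin{equation}
\RBT_X(d,\epsilon)\triangleq\inf\ I(X;U_1,U_2|Q).
\label{eq:BT}
\end{equation}
Here the joint law is $P_QP_XP_{U_1|X_1Q}P_{U_2|X_2Q}$, and $Y=\mathsf g(U_1,U_2,Q)$ must satisfy \eqref{eq:fid}.

\begin{thm}[two encoders: quantizer entropy]
\label{thm:bt}
With $R=\RBT_X(d,\epsilon)$,
\begin{equation}
R\le H_X(d,\epsilon)\le 2R+2\log(R+1)+8.
\label{eq:sandwich}
\end{equation}
\end{thm}

\begin{proof}
For the lower bound, take $U_p=M_p$.

For the upper bound, we use the strong functional representation lemma \cite[Th.~1]{li}: any finite pair $(A,U)$ can be realized with $U$ a function of $(A,Q')$, where $Q'$ is finite-valued and independent of $A$, and
\[
H(U|Q')\le I(A;U)+\log(I(A;U)+1)+4.
\]
Fix a feasible point of \eqref{eq:BT}, with value $I$. For each value of $Q$, apply the lemma to $(X_1,U_1)$ and to $(X_2,U_2)$, using independent auxiliary variables that are also independent of $X$. Append these variables to $Q$ and send $M_p=U_p$. The joint law of $(Q,X,U_1,U_2)$ is unchanged. Since $I(X_p;U_p|Q)\le I$, Jensen's inequality bounds the cost by $2I+2\log(I+1)+8$.
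\end{proof}

Linear codes allow the decoder to recover, in addition, a sum
\begin{equation}
S=\mathsf s_1(X_1,U_1,Q)+\mathsf s_2(X_2,U_2,Q).
\label{eq:S}
\end{equation}
Following \cite{ah}, define
\begin{equation}
\RAH_X(d,\epsilon)\triangleq\inf\,\{I(X;U_1,U_2|Q)+2H(S|U_1,U_2,Q)\}.
\label{eq:AH}
\end{equation}
The infimum is now also over all finite Abelian groups and all maps $\mathsf s_1,\mathsf s_2$ into the group, and $Y$ may depend on $S$ too. Constant $S$ gives \eqref{eq:BT}, and constant $U_1,U_2$ give the K\"orner--Marton rate.

\begin{thm}[linear hashing: quantizer entropy]
\label{thm:ah}
For $0<\gamma\le1$,
\begin{equation}
H_X(d,\epsilon+\gamma)\le\frac8\gamma\left(\RAH_X(d,\epsilon)+4\right).
\label{eq:AHub}
\end{equation}
\end{thm}

The proof, a standard hashing argument, is in Appendix~\ref{apx:ah}.

\section{Block codes}
\label{sec:block}

Let $X(1),\dots,X(n)$ be independent copies of $X$, and write $X_p^n=(X_p(1),\dots,X_p(n))$. A block code has messages $M_p=\mathsf f_p(X_p^n,Q)$ and reproductions $(Y(1),\dots,Y(n))=\mathsf g(M_1,M_2,Q)$. The block rate is
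\begin{equation}
\bar H_X(d,\epsilon)\triangleq\inf\ \frac{H(M_1|Q)+H(M_2|Q)}{n},
\label{eq:Hbar}
\end{equation}
where the infimum is over all $n$ and all codes with
\begin{equation}
\frac1n\sum_{i=1}^n\Prob{\mathsf d(X(i),Y(i))>d}\le\epsilon.
\label{eq:blockfid}
\end{equation}

\begin{thm}[two encoders: gain of block coding]
\label{thm:gap}
For every integer $s\ge1$, there exist a finite pair $X=(X_1,X_2)$ and a function $\mathsf b\colon\mathcal X_1\times\mathcal X_2\to\{0,1\}$ such that, with $\mathcal Y=\{0,1\}$ and $\mathsf d(x,y)=1\{y\ne\mathsf b(x)\}$,
\begin{align}
\bar H_X(0,0)&\le 88(s+3)^2,\label{eq:easy}\\
H_X(0,\epsilon)&\ge(1-2\epsilon)2^s-1,\qquad 0\le\epsilon\le\tfrac12.\label{eq:hard}
\end{align}
The rate in \eqref{eq:easy} is attained by deterministic, fixed-length, $\mathbb F_2$-linear encoders.
\end{thm}

Throughout this section and Appendices~\ref{apx:noise} and~\ref{apx:product}, we fix
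\begin{equation}
\begin{gathered}
r=2^s,\qquad k=4^r,\qquad \theta=\frac1{16r^2},\\
L=2^{11(s+3)^2},\qquad m=4k\log L,
\end{gathered}
\label{eq:param}
\end{equation}
and we let $\upsilon$ be the uniform distribution on $\mathcal G=\mathbb F_2^m$.

We measure how well two $r$-bit messages can tell two joint distributions apart. For a signed measure $\sigma$ on a product of two finite sets, let
\begin{equation}
\|\sigma\|\triangleq\max\sum_{a,b\in[2^r]}|\sigma(\mathcal A_a\times\mathcal B_b)|.
\label{eq:norm}
\end{equation}
The maximum is over disjoint subsets $\mathcal A_1,\dots,\mathcal A_{2^r}$ of the first set and disjoint subsets $\mathcal B_1,\dots,\mathcal B_{2^r}$ of the second. The subsets may be empty and need not cover. The functional \eqref{eq:norm} is a norm.

For a distribution $\mu$ on $\mathcal G$, let $P_\mu$ be the law of $(V,V+Z)$, where $V\sim\upsilon$ and $Z\sim\mu$ are independent. Thus $P_\upsilon$ is the law of two independent uniform vectors.

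The first lemma provides a noise that takes few values, yet looks uniform through $r$-bit messages.

\begin{lemma}[noise with small support]
\label{lem:noise}
There is a distribution $\mu$ on $\mathcal G$, with support $\mathcal Z$, such that
\begin{equation}
|\mathcal Z|\le Lm,\qquad \|P_\mu-P_\upsilon\|\le\theta^2.
\label{eq:noise}
\end{equation}
\end{lemma}

The second lemma says that many independent pairs of this kind are hardly more useful than one, as long as the messages stay short. Its bound does not involve the number of pairs.

\begin{lemma}[independent pairs]
\label{lem:product}
Let $(V_t,W_t)\sim P_{\nu_t}$, $t\in[k]$, be independent, with $\|P_{\nu_t}-P_\upsilon\|\le\theta^2$ for every $t$. Let $M_1$ be a function of $(V_1,\dots,V_k)$ and $M_2$ a function of $(W_1,\dots,W_k)$, each with at most $2^r$ values. Then
\begin{equation}
\sum_{a,b}\left|P_{M_1M_2}(a,b)-P_{M_1}(a)P_{M_2}(b)\right|\le15\,r\theta.
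\label{eq:product}
\end{equation}
\end{lemma}

The lemmas are proved in Appendices~\ref{apx:noise} and~\ref{apx:product}.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We first construct the source. Take $\mu$ and $\mathcal Z$ from Lemma~\ref{lem:noise}, and let $\mathcal S$ be the set of sums of at most $2k$ elements of $\mathcal Z$, including the empty sum. Repeated summands cancel in pairs, so
\begin{equation}
|\mathcal S|\le\sum_{j\le2k}\binom{Lm}{j}\le\left(\frac{eLm}{2k}\right)^{2k}=(2eL\log L)^{2k}.
\label{eq:sumset}
\end{equation}
Since $8e^2\log^2L\le L^2$, we have $2^k|\mathcal S|\le L^{4k}=2^m$. We can therefore choose $e_1,\dots,e_k\in\mathcal G$ successively, with $e_t$ outside $\mathcal S+\operatorname{span}(e_1,\dots,e_{t-1})$. Then
\begin{equation}
\sum_{t=1}^k c_te_t\notin\mathcal S\quad\text{for every nonzero }c\in\mathbb F_2^k.
\label{eq:avoid}
\end{equation}

Let $B$ be a fair bit, and let $V_t\sim\upsilon$ and $Z_t\sim\mu$ for $t\in[k]$, all independent. Put
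\begin{equation}
\begin{gathered}
W_t=V_t+Z_t+Be_t,\\
X_1=(V_1,\dots,V_k),\qquad X_2=(W_1,\dots,W_k).
\end{gathered}
\label{eq:source}
\end{equation}
By \eqref{eq:avoid}, the sets $\mathcal Z$ and $\mathcal Z+e_1$ are disjoint. Hence $B=\mathsf b(X)$, where $\mathsf b(X)\triangleq1\{V_1+W_1\notin\mathcal Z\}$.

To show \eqref{eq:easy}, use blocklength $k$. Each encoder takes the $i$-th component of its $i$-th sample and sends the sum:
\begin{equation}
M_1=\sum_{i=1}^kV_i(i),\qquad M_2=\sum_{i=1}^kW_i(i).
\label{eq:code}
\end{equation}
The decoder forms
\begin{equation}
M_1+M_2=\sum_{i=1}^kZ_i(i)+\sum_{i=1}^kB(i)\,e_i.
\label{eq:decode}
\end{equation}
If two strings $b,b'\in\mathbb F_2^k$ are both consistent with \eqref{eq:decode}, then $\sum_i(b_i+b'_i)e_i\in\mathcal S$, and \eqref{eq:avoid} forces $b=b'$. The decoder thus recovers $B(1),\dots,B(k)$ without error. The code uses $2m/k=88(s+3)^2$ bits per sample.

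To show \eqref{eq:hard}, consider first deterministic single-shot encoders with at most $2^r$ values each. Given $B=b$, the pairs $(V_t,W_t)$ are independent, and the noise in pair $t$ has the law $\mu$ translated by $be_t$. Translating the second coordinate preserves both the norm \eqref{eq:norm} and $P_\upsilon$, so Lemma~\ref{lem:product} applies. Each of $X_1$ and $X_2$ is uniform given $B=b$, so the product of marginals in \eqref{eq:product} is the same for $b=0$ and $b=1$. Therefore, for every function $\phi$ with $|\phi|\le1$,
\begin{equation}
\E{(-1)^B\phi(M_1,M_2)}\le15\,r\theta\le\frac1r.
\label{eq:corr}
\end{equation}

Next, consider an arbitrary deterministic code. Call a value of $M_p$ \emph{rare} if its probability is at most $2^{-r}$. By Markov's inequality, $M_p$ is rare with probability at most $H(M_p)/r$. Merging the rare values into one leaves at most $2^r$ values. Apply \eqref{eq:corr} to the merged messages, with $\phi=(-1)^Y$ if neither message is rare and $\phi=0$ otherwise. This gives
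\begin{equation}
1-2\,\Prob{Y\ne B}\le\frac{1+H(M_1)+H(M_2)}{r}.
\label{eq:linear}
\end{equation}
For a code with common randomness, apply \eqref{eq:linear} to each value of $Q$ and average. The result is \eqref{eq:hard}.
\end{proof}

The gain comes from \eqref{eq:sumset}. A K\"orner--Marton code would recover the noise of every sample, and the index of one noise value is about $\log(Lm)>2r$ bits long. The sum in \eqref{eq:decode} forgets which sample contributed which value, and this saves about $\log k$ bits per sample. The bits $B(i)$ keep their positions because different samples use different vectors $e_i$. The blocklength is doubly exponential in $s$, and the alphabets are larger still; we have not tried to reduce them.

\begin{cor}[two encoders: minimal mutual information]
\label{cor:bt}
The source and distortion measure of Theorem~\ref{thm:gap} satisfy
\begin{equation}
\RBT_X(0,\tfrac14)\ge\RAH_X(0,\tfrac14)\ge2^{s-8}-5.
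\end{equation}
\end{cor}

\begin{proof}
By \eqref{eq:hard}, $H_X(0,3/8)\ge2^{s-2}-1$. Apply \eqref{eq:AHub} with $\epsilon=1/4$ and $\gamma=1/8$.
\end{proof}

Here $\mathsf d$ takes only the values $0$ and $1$, so $\epsilon$ is also the expected distortion. Corollary~\ref{cor:bt} therefore concerns the usual rate-distortion problem at Hamming distortion $1/4$, where by \eqref{eq:easy} the optimal sum rate is at most $88(s+3)^2$.

\section{The largest possible gain}
\label{sec:upper}

Although no polynomial in the block rate bounds the single-shot cost, an exponential does, whatever the alphabet sizes.

\begin{thm}[two encoders: limit on the gain]
\label{thm:upper}
For every finite pair $X$, every distortion measure with finite reproduction alphabet, all $d,\epsilon\ge0$ and $0<\gamma\le1$,
\begin{equation}
H_X(d,\epsilon+\gamma)\le2^{96\left(\bar H_X(d,\epsilon)+1\right)/\gamma}.
\label{eq:upper}
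\end{equation}
\end{thm}

\begin{proof}
Assume that $\bar H_X(d,\epsilon)$ is finite. Fix $R>\bar H_X(d,\epsilon)$ and let $K=2^{8(R+1)/\gamma}$. In Appendix~\ref{apx:vectors} we construct a distribution $P_Y$ and finite-dimensional vectors $\alpha_1(x_1,y)$, $\alpha_2(x_2,y)$, all of Euclidean norm $2K$, with the following properties. The inner product $\kappa(x,y)=\langle\alpha_1(x_1,y),\alpha_2(x_2,y)\rangle$ is nonnegative, and, for $\bar Y\sim P_Y$ independent of $X$,
\begin{align}
\E{\kappa(X,\bar Y)\,\middle|\,X}&\le1\quad\text{a.s.},\label{eq:k1}\\
\E{\kappa(X,\bar Y)\,1\{\mathsf d(X,\bar Y)\le d\}}&\ge1-\epsilon-\gamma/2.\label{eq:k2}
\end{align}

Let $N=\lceil(32K^2/\gamma)^2\rceil$. Using shared randomness, draw $Y_1,\dots,Y_N$ i.i.d.\ from $P_Y$, and for each $j$ draw $N$ independent standard Gaussian vectors. Encoder $p$ sends the signs of the inner products of $\alpha_p(X_p,Y_j)$ with these vectors, which is $N^2$ bits in all.

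Corresponding signs of the two encoders differ with probability $\vartheta_j$, where $\kappa(X,Y_j)=4K^2\cos(\pi\vartheta_j)$. The decoder computes the empirical frequency $\hat\vartheta_j$ of disagreements and sets $\hat\kappa_j=\max\{0,4K^2\cos(\pi\hat\vartheta_j)\}$. Since $\mathbb E|\hat\vartheta_j-\vartheta_j|\le1/(2\sqrt N)$,
\begin{equation}
\mathbb E\left|\hat\kappa_j-\kappa(X,Y_j)\right|\le7K^2/\sqrt N.
\label{eq:est}
\end{equation}

Put $w_j=\hat\kappa_j/N$ and $w=\sum_jw_j$. The decoder outputs $Y_j$ with probability $w_j/\max\{1,w\}$, and an arbitrary letter with the remaining probability. For $0\le u\le w$ we have $u/\max\{1,w\}\ge u-(w-1)^+$. Hence the threshold $d$ is met with probability at least
\begin{equation}
\mathbb E\Big[\sum_jw_j1\{\mathsf d(X,Y_j)\le d\}\Big]-\E{(w-1)^+}.
\label{eq:success}
\end{equation}
By \eqref{eq:k2} and \eqref{eq:est}, the first term is at least $1-\epsilon-\gamma/2-7K^2/\sqrt N$. Given $X$, the variables $\kappa(X,Y_j)$ are i.i.d., lie in $[0,4K^2]$ and have mean at most $1$, so their variance is at most $4K^2$. The second term is therefore at most $(7K^2+2K)/\sqrt N$. Since $16K^2/\sqrt N\le\gamma/2$, the expression \eqref{eq:success} is at least $1-\epsilon-\gamma$.

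Some realization of the shared randomness and of the decoder's coins does at least as well. It gives a deterministic code with $2N^2$ bits. Since $K\ge2^{8/\gamma}\ge256/\gamma$, we have $N\le K^6/2$, and so $2N^2\le K^{12}$. Letting $R\downarrow\bar H_X(d,\epsilon)$ yields \eqref{eq:upper}.
\end{proof}

Let $\Phi(R)$ be the supremum of $H_X(d,1/4)$ over all finite sources, distortion measures and thresholds with $\bar H_X(d,0)\le R$. With one encoder, the corresponding quantity is at most $R+O(\log R)$ for large $R$ \cite{kostina}. With two, Theorems~\ref{thm:gap} and~\ref{thm:upper} give
\begin{equation}
2^{\Omega(\sqrt R)}\le\Phi(R)\le2^{O(R)}.
\end{equation}
The square root arises because the proof of Lemma~\ref{lem:noise} takes about $\log r$ steps, each of which multiplies the support size by a power of $r$. A version of that lemma with $L$ polynomial in $r$ would give $\Phi(R)=2^{\Theta(R)}$. We do not know whether one exists.

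\appendices

\section{Proof of \eqref{eq:AHub}}
\label{apx:ah}

Fix a feasible point of \eqref{eq:AH}. Write $I=I(X;U_1,U_2|Q)$ and $h=H(S|U_1,U_2,Q)$. As in the proof of Theorem~\ref{thm:bt}, convey $U_1$ and $U_2$ at a cost of at most $2I+2\log(I+1)+8\le5I+8$.

The decoder lists the group elements whose probability under $P_{S|U_1U_2Q}$ is at least $2^{-2h/\gamma}$. The list has at most $2^{2h/\gamma}$ entries. By Markov's inequality, it misses $S$ with probability at most $\gamma/2$.

Append to $Q$ a sequence of $J=\lceil2h/\gamma+\log(2/\gamma)\rceil$ independent, uniformly chosen homomorphisms $\chi$ from the group to $\mathbb R/\mathbb Z$. For each $\chi$, encoder $p$ applies $\chi$ to its summand in \eqref{eq:S} and sends the nearest multiple of $1/16$, using $4$ bits. The sum of the two rounded values is within $1/16$ of $\chi(S)$. The decoder keeps a list entry $z$ if, for every $\chi$, the value $\chi(z)$ is within $1/16$ of that sum.

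The entry $S$, if listed, is kept. An entry $z\ne S$ passes a given test only if $\chi(z-S)$ is within $1/8$ of $0$. If $z-S$ has order $\ell\ge2$, then $\chi(z-S)$ is uniform on the multiples of $1/\ell$, so this has probability $(2\lfloor\ell/8\rfloor+1)/\ell\le1/2$. Hence some wrong entry is kept with probability at most $2^{2h/\gamma-J}\le\gamma/2$.

The decoder thus finds $S$ with probability at least $1-\gamma$. The total cost is at most $5I+8+8J\le(8(I+2h)+32)/\gamma$.

\section{Proof of \eqref{eq:noise}}
\label{apx:noise}

We start with two properties of the norm \eqref{eq:norm}. Let
\[
\beta(\nu)\triangleq\max_{c\in\mathcal G\setminus\{0\}}\Big|\sum_z\nu(z)(-1)^{c\cdot z}\Big|
\]
be the bias of a distribution $\nu$ on $\mathcal G$. For $(V,W)\sim P_\nu$, the operator
\begin{equation}
(\mathsf Tg)(v)\triangleq\E{g(W)\,|\,V=v}-\E{g(W)}
\label{eq:T}
\end{equation}
on $L^2(\upsilon)$ is diagonal in the basis of characters and has norm $\beta(\nu)$. The first property is
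\begin{equation}
\beta(\nu)\le\|P_\nu-P_\upsilon\|\le2^r\beta(\nu).
\label{eq:bias}
\end{equation}
For the left inequality, use the two level sets of a character on both sides of \eqref{eq:norm}. For the right one, each term of \eqref{eq:norm} is at most $\beta(\nu)\sqrt{\upsilon(\mathcal A_a)\upsilon(\mathcal B_b)}$, and $\sum_a\sqrt{\upsilon(\mathcal A_a)}\le2^{r/2}$.

Next, with $*$ denoting convolution,
\[
P_{\nu*\lambda}(\mathcal A\times\mathcal B)=\sum_z\lambda(z)P_\nu(\mathcal A\times(\mathcal B+z)),
\]
so $\|P_{\nu*\lambda}-P_{\nu'*\lambda}\|\le\|P_\nu-P_{\nu'}\|$ for every distribution $\lambda$. Using this twice gives the second property:
\begin{equation}
\|P_{\nu*\nu}-P_{\nu'*\nu'}\|\le2\|P_\nu-P_{\nu'}\|.
\label{eq:conv}
\end{equation}

Put $\eta=2^{-12}r^{-5}$ and $\Delta=8r/\eta^2=2^{27}r^{11}$. Let $\nu$ be the empirical distribution of a list $z_1,\dots,z_N\in\mathcal G$, with repetitions allowed and $N\ge4^r$. We claim that there is a list of length $\Delta N$ whose empirical distribution $\nu'$ satisfies
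\begin{equation}
\|P_{\nu'}-P_{\nu*\nu}\|\le\eta.
\label{eq:square}
\end{equation}

Let $\tau$ be the uniform distribution on $[N]^2$, and let $\hat\tau$ be the empirical distribution of $\Delta N$ independent draws from $\tau$. Then $\|\hat\tau-\tau\|$ is the maximum of $\int\phi\,d(\hat\tau-\tau)$ over the functions $\phi=\sum_{a,b}\pm1_{\mathcal A_a\times\mathcal B_b}$. These functions take values in $[-1,1]$, and their number is at most
\[
(2^r+1)^{2N}\,2^{4^r}\le2^{(2r+3)N}\le2^{4rN}.
\]
By Hoeffding's inequality, each integral exceeds $\eta$ with probability at most $e^{-\Delta N\eta^2/2}=e^{-4rN}$. So some outcome of the draws has $\|\hat\tau-\tau\|\le\eta$. Fix it, and let the new list consist of the sums $z_i+z_j$ over the drawn pairs $(i,j)$.

Let $C\sim\upsilon$ be independent of $(I,J)$. The pair $(C+z_I,\,C+z_J)$ has law $P_{\nu'}$ if $(I,J)\sim\hat\tau$, and law $P_{\nu*\nu}$ if $(I,J)\sim\tau$. For fixed $C=c$, preimages of disjoint sets under $i\mapsto c+z_i$ are disjoint, so the two conditional laws are within $\eta$ in the norm \eqref{eq:norm}. Averaging over $c$ proves \eqref{eq:square}.

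We now iterate. Let $\mu_0$ be the empirical distribution of $8m$ independent uniform vectors in $\mathcal G$. By Hoeffding's inequality, $\beta(\mu_0)>1/2$ with probability at most $2^m\cdot2e^{-m}<1$. Fix a list with $\beta(\mu_0)\le1/2$, and note that $8m\ge4^r$. Obtain $\mu_{j+1}$ from $\mu_j$ by \eqref{eq:square}, and let $\lambda_j$ be the $2^j$-fold convolution of $\mu_0$. By \eqref{eq:conv} and \eqref{eq:square},
\[
\|P_{\mu_{j+1}}-P_{\lambda_{j+1}}\|\le\eta+2\|P_{\mu_j}-P_{\lambda_j}\|,
\]
and so $\|P_{\mu_j}-P_{\lambda_j}\|\le(2^j-1)\eta$.

Take $\mu=\mu_{s+3}$. Since $2^{s+3}=8r$, we have $\beta(\lambda_{s+3})\le2^{-8r}$. By \eqref{eq:bias} and the inequality $7r\ge4s+9$,
\[
\|P_\mu-P_\upsilon\|\le8r\eta+2^{-7r}\le2\cdot2^{-9}r^{-4}=\theta^2.
\]
The support of $\mu$ has at most $8m\Delta^{s+3}$ points, and
\[
\log(8\Delta^{s+3})=3+(s+3)(11s+27)\le\log L.
\]

\section{Proof of \eqref{eq:product}}
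\label{apx:product}

We first bound the contribution of one pair by a quantity that is small when the messages reveal little about that pair.

Let $(V,W)\sim P_\nu$, with $\|P_\nu-P_\upsilon\|\le\theta^2$. By \eqref{eq:bias}, the operator $\mathsf T$ in \eqref{eq:T} has norm at most $\theta^2$. Let $(F_a)_{a\in[2^r]}$ be nonnegative functions on $\mathcal G$ with $\sum_aF_a=1$, and let $\bar F_a=\E{F_a(V)}$. Decompose $F_a-\bar F_a=S_a+D_a$, where
\begin{align*}
S_a&=2\sqrt{\bar F_a}\left(\sqrt{F_a}-\sqrt{\bar F_a}\right),\\
D_a&=\left(\sqrt{F_a}-\sqrt{\bar F_a}\right)^2.
\end{align*}
Put $D=\sum_aD_a$ and $h=\E{D(V)}$. Then $0\le D\le2$. This and the Cauchy--Schwarz inequality give, in $L^2(\upsilon)$,
\begin{equation}
\|D\|_2\le\sqrt{2h},\qquad\sum_a\|S_a\|_2\le2\sqrt h.
\label{eq:l2}
\end{equation}
Let $(F'_b)_{b\in[2^r]}$ be a second such family, evaluated at $W$, with corresponding $S'_b,D'_b,D',h'$. Write $\rho=\sqrt{hh'}$. We claim that
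\begin{equation}
\sum_{a,b}\left|\Cov(F_a(V),F'_b(W))\right|\le15\,\theta\rho.
\label{eq:onepair}
\end{equation}

The covariance of $f(V)$ and $g(W)$ is $\langle f,\mathsf Tg\rangle$, and it is unaffected by adding constants to $f$ or $g$. So each term of \eqref{eq:onepair} splits into four. By \eqref{eq:l2} and $D_a\ge0$,
\begin{align}
\sum_{a,b}|\langle S_a,\mathsf TS'_b\rangle|&\le4\theta^2\rho,\label{eq:SS}\\
\sum_{a,b}|\langle D_a,\mathsf TS'_b\rangle|&\le\sum_b\langle D,|\mathsf TS'_b|\rangle\le3\theta^2\rho.\label{eq:DS}
\end{align}
Since $\mathsf T$ is self-adjoint, the bound \eqref{eq:DS} also holds for $\sum_{a,b}|\langle S_a,\mathsf TD'_b\rangle|$.

We bound the remaining sum, $\Sigma=\sum_{a,b}|\langle D_a,\mathsf TD'_b\rangle|$, in two ways. The functions $D_a/2$ are nonnegative and sum to at most $1$, so the family $(D_a/2)_a$ is a convex combination of families of indicators of disjoint sets. The same holds for $(D'_b/2)_b$. Since $\Sigma$ is convex in each family, \eqref{eq:norm} gives $\Sigma\le4\theta^2$. On the other hand, by nonnegativity and \eqref{eq:l2},
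\begin{align*}
\Sigma&\le\E{D(V)D'(W)}+hh'\\
&=2\rho^2+\langle D,\mathsf TD'\rangle\le2\rho^2+2\theta^2\rho.
\end{align*}
Therefore
\begin{equation}
\Sigma\le2\theta^2\rho+\min\{4\theta^2,2\rho^2\}\le2\theta^2\rho+3\theta\rho.
\label{eq:DD}
\end{equation}
The four bounds add up to $(12\theta^2+3\theta)\rho$, which proves \eqref{eq:onepair}.

Now let $\mathbb P_t$, for $0\le t\le k$, be the law under which the $k$ pairs are independent, pair $j$ has law $P_{\nu_j}$ for $j\le t$, and the other pairs have law $P_\upsilon$. Under every $\mathbb P_t$, each of $V^k=(V_1,\dots,V_k)$ and $W^k=(W_1,\dots,W_k)$ is uniform. The law of $(M_1,M_2)$ is $P_{M_1M_2}$ under $\mathbb P_k$ and $P_{M_1}P_{M_2}$ under $\mathbb P_0$.

Fix $t\ge1$ and a realization $(v^{t-1},w^{t-1})$ of the first $t-1$ pairs. These pairs have the same law under $\mathbb P_t$ and $\mathbb P_{t-1}$. Define
\begin{align*}
F_a(v)&=\Prob{M_1=a\,\middle|\,V^{t-1}=v^{t-1},V_t=v},\\
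F'_b(w)&=\Prob{M_2=b\,\middle|\,W^{t-1}=w^{t-1},W_t=w}.
\end{align*}
Under both $\mathbb P_t$ and $\mathbb P_{t-1}$, the two messages are conditionally independent given the first $t$ pairs, with laws $(F_a(V_t))_a$ and $(F'_b(W_t))_b$. Given $(v^{t-1},w^{t-1})$, the two probabilities of the event $\{M_1=a,M_2=b\}$ therefore differ by $\Cov(F_a(V),F'_b(W))$, computed under $P_{\nu_t}$.

Apply \eqref{eq:onepair} with $\rho\le(h+h')/2$, and average over the first $t-1$ pairs. For probability vectors $p$ and $q$, the sum $\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$ is at most the relative entropy of $p$ with respect to $q$. Hence the average of $h$ is at most $I(M_1;V_t|V^{t-1})$, and similarly for $h'$. The $\ell_1$ distance between the laws of $(M_1,M_2)$ under $\mathbb P_t$ and $\mathbb P_{t-1}$ is thus at most
\[
\frac{15\theta}{2}\left(I(M_1;V_t|V^{t-1})+I(M_2;W_t|W^{t-1})\right).
\]
These informations are computed with uniform $V^k$ and uniform $W^k$, respectively. By the chain rule, they sum over $t$ to $H(M_1)+H(M_2)\le2r$. This gives \eqref{eq:product}.

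\section{Proof of \eqref{eq:k1} and \eqref{eq:k2}}
\label{apx:vectors}

Take a block code of rate at most $R$ that satisfies \eqref{eq:blockfid}. Let $J$ be uniform on $[n]$ and independent of everything else. Put $X=X(J)$ and $Y=Y(J)$, so that \eqref{eq:fid} holds. Let
\[
C=\big(Q,\,J,\,(X_1(i))_{i<J},\,(X_2(i))_{i>J}\big)
\]
and $\Omega=(C,M_1,M_2)$. Then $C$ is independent of $X$, and $Y$ is a function of $\Omega$.

Given $(C,X)$, the remaining randomness in $M_1$ comes from the samples after $J$, and that in $M_2$ from the samples before $J$. Hence $P_{\Omega|X}=P_CP_{M_1|CX_1}P_{M_2|CX_2}$, which has the form
\begin{equation}
P_{\Omega|X}(\omega|x)=a_1(\omega,x_1)\,a_2(\omega,x_2),\qquad a_1,a_2\ge0.
\label{eq:rect}
\end{equation}
The same factorization gives $I(X_1;\Omega|X_2)=I(X_1;M_1|X_2,C)$. Given $J=i$, conditioning further on $X_2^{i-1}$ does not change this information, because $X_2^{i-1}$ is independent of the other variables involved given $X_1^{i-1}$. By the chain rule,
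\[
I(X_1;\Omega|X_2)=\tfrac1nI(X_1^n;M_1|X_2^n,Q)\le R.
\]
Reversing the order of the samples gives $I(X_2;\Omega|X_1)\le R$. Since the samples are independent, we also have
\[
I(X_p;Y)\le\frac1n\sum_{i=1}^nI(X(i);M_1,M_2|Q)\le R.
\]

Consider the four ratios
\[
\frac{P_{\Omega|X}(\Omega|X)}{P_{\Omega|X_p}(\Omega|X_p)},\qquad\frac{P_{Y|X_p}(Y|X_p)}{P_Y(Y)},\qquad p=1,2.
\]
Each such ratio $\Lambda$ has $\E{\log\Lambda}\le R$ and $\E{1/\Lambda}\le1$. Since $\log u\le u$, it follows that $\E{(\log\Lambda)^+}\le R+1$, and so $\Prob{\Lambda>K}\le\gamma/8$. Thus the event $\mathcal E$ that all four ratios are at most $K$ has probability at least $1-\gamma/2$.

Fix $y$ with $P_Y(y)>0$. Index coordinates by triples $(\omega,j_1,j_2)$, where $\omega$ has output $y$, and $j_p$ ranges over the finitely many integer values of $\lfloor\log a_p\rfloor$. Abbreviate $a_p=a_p(\omega,x_p)$. Set the $(\omega,j_1,j_2)$ coordinate of $\alpha_1(x_1,y)$ to
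\[
\frac{a_1\,2^{(j_2-j_1)/2}}{\sqrt{P_Y(y)}}
\]
if $a_1>0$ and
\begin{gather*}
j_1=\lfloor\log a_1\rfloor,\qquad a_12^{j_2}\le KP_{\Omega|X_1}(\omega|x_1),\\
P_{Y|X_1}(y|x_1)\le KP_Y(y),
\end{gather*}
and to zero otherwise. Define $\alpha_2(x_2,y)$ by exchanging the indices $1$ and $2$.

In a nonzero coordinate, $a_12^{-j_1}\le2$. The geometric sum of $a_12^{j_2}$ over the admissible $j_2$ is at most $2KP_{\Omega|X_1}(\omega|x_1)$. So either $\alpha_1(x_1,y)=0$, or its squared Euclidean norm is at most
\[
\frac{4K\,P_{Y|X_1}(y|x_1)}{P_Y(y)}\le4K^2.
\]
The same holds for $\alpha_2$. Add two more coordinates, one used only by $\alpha_1$ and one only by $\alpha_2$, to make both norms exactly $2K$. This does not change the inner product.

By \eqref{eq:rect}, each $\omega$ with output $y$ contributes to $\kappa(x,y)$ either $0$ or $P_{\Omega|X}(\omega|x)/P_Y(y)$. It contributes the latter whenever $(x,\omega)\in\mathcal E$, because $2^{\lfloor\log a_p\rfloor}\le a_p$. Therefore
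\[
\Prob{Y=y,\,\mathcal E\,\middle|\,X=x}\le P_Y(y)\,\kappa(x,y)\le P_{Y|X}(y|x).
\]
Summing the right inequality over $y$ gives \eqref{eq:k1}. Summing the left one over the $y$ with $\mathsf d(x,y)\le d$, and averaging over $x$, gives \eqref{eq:k2}.

\end{document}
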